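# Global stability of the Rate Control Protocol (RCP) at a single bottleneck, with and without queue feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rate Control Protocol (RCP) sets flow rates from two signals, rate mismatch and queue size. The case for dropping the second signal has rested on simulations, local analysis and sufficient conditions. We compare the two designs globally, in the small-buffer fluid model of one bottleneck link with fixed positive round-trip times and a gain normalised by their constant mean.

With queue feedback, the protocol is globally stable at every target utilisation and every admissible buffer size if and only if its gain is at most an explicit number $a_0\le 1/e$. Above $a_0$, at high enough utilisation and with a large enough buffer, a link started from light load is overloaded infinitely often. Its mean load tends to zero as the buffer grows.

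Without queue feedback, and with two equally large classes of flows, we prove global stability up to $3/5$ of the Hopf gain, for every ratio of the two delays. This exceeds $a_0$ by a factor of at least $2.5$, which grows linearly with the delay ratio. For two such classes and a utilisation of at least $2/3$, every gain that meets the local stability condition with queue feedback therefore gives global stability without it. For arbitrary round-trip times, a condition on their median suffices without queue feedback.

## 1. Introduction

RCP is an explicit congestion control algorithm in which a router advertises one rate to all the flows that it carries [1, 2]. The router adjusts this rate using its spare capacity and its queue. Whether the queue term should be kept is a basic design question for the protocol.

Abuthahir and Raina [3] studied this question for one link and two round-trip times. They located the Hopf bifurcation for both designs, and found it super-critical without queue feedback and sometimes sub-critical with it; see [4] for a single delay. They left global stability open. Their local stability limits for the two designs differ by a factor less than two, and both are unbounded as the ratio of the delays grows. Such an analysis cannot tell how much of this range is usable from a state far from equilibrium, such as an idle link.

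The closest global result is due to Voice, Abuthahir and Raina [5]. For arbitrary delays they proved that a gain $a<1/2$ suffices without queue feedback. With a queue term of small weight $b$, they needed $a$ of order $\sqrt b$. These conditions are only sufficient, so they do not show that either design is worse.

Without queue feedback, the model is a logistic equation with several delays. For one delay, the equality of the local and global thresholds is Wright's conjecture [6], proved with computer assistance in [7, 8]. For several delays, the classical $3/2$ criteria restrict the longest delay [9], while delay-independent criteria rely on a dominant undelayed term [10]. None of these results reaches a fixed fraction of the two-delay Hopf gain uniformly in the delays.

We prove three results for a single link whose gain is normalised by a constant mean round-trip time.

- With queue feedback, Theorem 1 gives a necessary and sufficient condition for global stability at all utilisations and buffer sizes, for arbitrary positive delays.
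- Without queue feedback, Theorem 2 determines the global stability limit of the two-delay model of [3] within a factor $5/3$.
- Without queue feedback, Theorem 3 gives a condition for arbitrary delays that involves only their median.

Together they show that the queue term can reduce the gain that is safe at all utilisations by an unbounded factor.

Theorem 1 uses ideas from oscillation theory [11] and the exponential ordering of Smith and Thieme [12]. Our estimates at extrema follow Wright [6] and [5]. Theorems 2 and 3 use integral quadratic constraints in the tradition of Popov and of Zames and Falb [13]. The additional ingredient in Theorem 2 is an inequality between four values of the rate, which exploits the alternation of high and low rates.

Section 2 describes the models, Section 3 contains the theorems and their proofs, and Section 4 compares the designs. Section 5 summarises the results and what remains open. A trigonometric inequality is proved in the Appendix.

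## 2. Models

A link of capacity $C$ carries $N$ flows with round-trip times $\tau_1,\dots,\tau_N>0$, not necessarily distinct. Write $\langle f(\tau)\rangle=N^{-1}\sum_i f(\tau_i)$. As in the single-link models of [3, 5], the mean $\overline T=\langle\tau\rangle$ is constant. The advertised rate satisfies [2]

$$
R'(t)=\frac{aR(t)}{C\overline T}\Big(C-y(t)-bC\,p\big(y(t)/C\big)\Big),\qquad y(t)=\sum_i R(t-\tau_i).
$$

Here $a>0$ is the gain, and $p(Y)=Y/(2(1-Y))$ is the mean queue size at load $Y<1$.

This equation is undefined once the load reaches capacity. We therefore cap the queue at a buffer size $B<\infty$, setting $p_B(Y)=\min\{p(Y),B\}$ for $Y<1$ and $p_B(Y)=B$ for $Y\ge1$. Theorem 1 also covers the uncapped equation.

Put $r=a/\overline T$, $u=NR/C$ and $Y(t)=\langle u(t-\tau)\rangle$. The model with queue feedback is

$$
u'=ru\,\big(1-Y-b\,p_B(Y)\big),\qquad b>0. \tag{1}
$$

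Its equilibrium utilisation $\rho^*\in(0,1)$ solves $2(1-\rho^*)^2=b\rho^*$, and tends to $1$ as $b\to0$. We always assume that the buffer is *admissible*, meaning $B>p(\rho^*)$. The cap is then inactive near equilibrium.

Without queue feedback, $b=0$ and $C$ is replaced by a target $\gamma C$. With $u=NR/(\gamma C)$, the model is

$$
u'=ru\,(1-Y). \tag{2}
$$

Initial histories are positive and continuous on $[-\tau_{\max},0]$. A model is *globally stable* if its positive equilibrium is locally asymptotically stable and attracts every solution.

Both linearisations have the form $v'=-k\langle v(t-\tau)\rangle$, with $k=r(1+\rho^*)$ for (1) and $k=r$ for (2). This equation is asymptotically stable whenever $0<k\overline T<\pi/2$ [14].

The *two-delay model* of [3] has equally many flows at each of two round-trip times $\tau_1\le\tau_2$. Define

$$
\vartheta=\frac{\pi\tau_1}{\tau_1+\tau_2},\qquad a_H=\frac{\pi}{2\sin\vartheta}.
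$$

By Stépán's criterion [15], as applied in [3], the linearisation is exponentially stable if and only if

$$
a<\frac{a_H}{1+\rho^*}\ \text{ for (1)},\qquad a<a_H\ \text{ for (2)}. \tag{3}
$$

## 3. Global Stability Analysis

With $x=\log u$, both models read $x'=rF(Y)$. The function $F$ is continuous and strictly decreasing, with $F(0)=1$ and $F(\rho^*)=0$. For (2) we take $\rho^*=1$ in these preliminary remarks.

**Lemma 1.** *For every solution, $x$ is bounded. If the initial history satisfies $u\le1$, then $u\le e^{r\tau_{\max}}$ at all times.*

*Proof.* We have $x'\le r$. If $t\ge\tau_{\max}$ and $x'(t)\ge0$, then $1\ge Y(t)\ge e^{-r\tau_{\max}}u(t)$. This gives both upper bounds. Consequently $x'\ge-K$ for some $K>0$. If $t\ge\tau_{\max}$ and $x'(t)\le0$, then $\rho^*\le Y(t)\le e^{K\tau_{\max}}u(t)$, which gives a lower bound. ∎

Given a solution, let $\Omega$ be the set of locally uniform limits of $x(t_n+\cdot)$ with $t_n\to\infty$. By the Arzelà–Ascoli theorem, $\Omega$ is a non-empty, compact, shift-invariant set of bounded solutions on $\mathbb R$.

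The maximum and the minimum of $x$ over $\Omega$ are each attained by some element at time $0$. Such an element has $x'(0)=0$, and hence

$$
Y(0)=\rho^*. \tag{4}
$$

### 3.1 With queue feedback

Define

$$
r_0=\max_{\lambda>0}\frac{\lambda}{\langle e^{\lambda\tau}\rangle},\qquad a_0=r_0\overline T .
$$

Thus $r\le r_0$ exactly when $v'=-r\langle v(t-\tau)\rangle$ has a real characteristic root. Jensen's inequality gives $a_0\le1/e$, with equality for a single delay.

**Theorem 1.** *Model (1) is globally stable for every $b>0$ and every admissible $B$ if and only if $a\le a_0$. In addition:*

1. *If $a\le a_0$, every solution of the uncapped equation with a constant history in $(0,1)$ keeps its load below capacity and converges to $\rho^*$.*
2. *If $a>a_0$, there are $b_0,\varepsilon,c>0$, depending only on $a$ and the delays, with the following property. Let $b<b_0$, and let the initial history satisfy $u\le\varepsilon$. In the uncapped equation, the load reaches capacity in finite time. In (1) with $bB\ge c$, the load reaches capacity at arbitrarily late times, and*

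$$
\limsup_{t\to\infty}\frac1t\int_0^tY(s)\,ds\le\frac{c}{bB}.
$$

*Proof for $a\le a_0$.* Local stability holds because $a(1+\rho^*)<2/e<\pi/2$.

Let $\lambda$ be the smallest positive root of $\lambda=r\langle e^{\lambda\tau}\rangle$, and put $q_0=\lambda/r>1$. Since the root is the smallest, $r\langle\tau e^{\lambda\tau}\rangle\le1$. Convexity of $s\log s$ gives
$q_0\log q_0\le\langle\lambda\tau e^{\lambda\tau}\rangle\le q_0$. Hence $q_0\le e$.

*Step 1: the load stays away from capacity on $\Omega$.* Put $w=-\log u$ and $\psi=w'+\lambda w$. Since $F(Y)\le1-Y$ and $1-u\le w$, we have $w'\ge-r\langle w(t-\tau)\rangle$. Substituting the identity

$$
w(t-\tau)=e^{\lambda\tau}w(t)-\int_0^\tau e^{\lambda(\tau-s)}\psi(t-s)\,ds
$$

gives

$$
\psi(t)\ge r\Big\langle\int_0^\tau e^{\lambda(\tau-s)}\psi(t-s)\,ds\Big\rangle. \tag{5}
$$

The kernel in (5) is non-negative and has mass $1-1/q_0<1$. Taking infima shows that $\psi\ge0$ on $\Omega$. Therefore $w(t-\tau)\le e^{\lambda\tau}w(t)$ there.

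Let $w^*=-\log\rho^*$. Write the minimum and maximum of $w$ over $\Omega$ as $w^*-\alpha$ and $w^*+\beta$. By (4), $\alpha,\beta\ge0$. At the minimum, (4) and Jensen's inequality give

$$
w^*\le\langle w(-\tau)\rangle\le q_0(w^*-\alpha). \tag{6}
$$

Thus $w^*-\alpha>0$, and $q:=w^*/(w^*-\alpha)$ lies in $[1,q_0]$.

*Step 2: $\alpha=\beta=0$.* For $Y=e^{-s}<1$, the uncapped feedback factorises as

$$
1-Y-bp(Y)=\Big(1-\frac Y{\rho^*}\Big)\Big(1+\frac{1-e^{-w^*}}{e^{s}-1}\Big).
$$

The second factor is at most $1+w^*/s$, and the cap can only reduce $|F|$. Put

$$
q'=\frac{w^*}{w^*+\beta},\qquad K=(e^\alpha-1)(1+q).
$$

Then, on $\Omega$,

$$
-r\min\{1,(1+q')\beta\}\le w'\le rK .
$$

The lower bound on $w'$, the first inequality in (6) and $a\le1/e$ imply

$$
\alpha\le e^{-1}\min\{1,(1+q')\beta\}. \tag{7}
$$

In particular $e^\alpha-1\le1.21\,\alpha<1/2$, so $K<q_0$. At the maximum of $w$, (4) and concavity give

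$$
e^\beta\le\langle e^{rK\tau}\rangle=\big\langle(e^{\lambda\tau})^{K/q_0}\big\rangle\le q_0^{K/q_0}\le e^{K/e}.
$$

Thus $\beta\le K/e$. With (7), this yields

$$
\alpha\le1.21\,e^{-2}(1+q)(1+q')\,\alpha .
$$

We claim that $(1+q)(1+q')\le6$. This is clear if $q\le2$. If $q>2$, then $\alpha>w^*/2$, and (7) gives $\beta\ge e\alpha/2>2w^*/3$. In that case $q'<3/5$, and the product is less than $8(1+e)/5<6$.

Since $1.21\cdot6<e^2$, we obtain $\alpha=0$, and then $\beta=0$. This proves global stability.

*Step 3: the uncapped equation.* Take a constant history in $(0,1)$ and any admissible $B$. Then $\psi>0$ at negative times, and (5) rules out a first time at which $\psi\le0$. Whenever $w'(t)<0$ we have $Y(t)<\rho^*$, so $w^*<q_0w(t)$ as in (6). Hence $w\ge\min\{w(0),w^*/q_0\}>0$, independently of $B$. For large $B$ the cap is never active, which proves assertion 1.

*Proof for $a>a_0$.* Put $\delta=\tau_{\min}/2$, and take $b,\varepsilon<1/2$. Suppose that $u\le\varepsilon$ on $[t_0-\tau_{\max},t_0]$. While $Y\le1/2$ we have $x'\ge r/4$, so there is a first time $t_1>t_0$ with $Y(t_1)=1/2$.

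*Claim.* There are $b_0,\varepsilon,H>0$, independent of $B$, such that for $b<b_0$ every such solution has $Y\ge1$ on a subinterval of $[t_1,t_1+H]$ of length $\delta$.

Suppose not. Take counterexamples $u_n$ with $b_n,\varepsilon_n\to0$ and $H_n\to\infty$, and shift time so that $t_1=0$. Since $x'\le r$, the starting times tend to $-\infty$.

Let $T_n\le\infty$ be the first time at which $Y_n=\rho_n^*$. Between the start and $T_n$,

$$
0<x_n'\le r,\qquad 0\le b_np(Y_n)\le1-\rho_n^*\to0 .
$$

Along a subsequence, $T_n\to T\le\infty$, and $u_n(\min\{t,T_n\})$ converges locally uniformly to a positive non-decreasing function $u$. On $(-\infty,T)$ it solves (2), with $Y\le1$ and $Y(0)=1/2$. In fact $Y<1$ there, because at a first time with $Y=1$ we would have $Y'=\langle u'(t-\tau)\rangle>0$.

Suppose that $T=\infty$. Then $g=1-u$ is positive and decreases to zero. Fix $r_1\in(r_0,r)$. For large $t$,

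$$
-g'(t)\ge r_1\langle g(t-\tau)\rangle\ge r_1g(t-2\delta). \tag{8}
$$

Integrating over $[t,t+\delta]$ gives $g(t)\ge r_1\delta\,g(t-\delta)$. So $l=\liminf(-g'/g)$ is finite, and $l\ge r_1$ by (8). For each $l'<l$, eventually $g(t-\tau)\ge e^{l'\tau}g(t)$. Then (8) gives $l\ge r_1\langle e^{l\tau}\rangle$, contrary to $r_1>r_0$.

Therefore $T<\infty$ and $Y(T)=1$. As $u$ increases strictly up to $T$, we have $Y>1$ on $[T+\delta/2,T+3\delta/2]$. For large $n$, the load $Y_n$ on this interval depends only on $u_n$ before $T_n$, so it also exceeds $1$. This contradiction proves the Claim.

An uncapped solution with $Y<1$ up to time $t_1+H$ would solve (1) there for large $B$. The Claim excludes this, so the uncapped load reaches capacity.

Now consider (1). Put $U=e^{r\tau_{\max}}$, and let $t_2\le t_1+H$ be the end of the interval in the Claim. On that interval $x'\le-rbB$. By Lemma 1,

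$$
u(t)\le Ue^{-rbB\delta+r(t-t_2)}\qquad(t\ge t_2).
$$

Thus $u\le\varepsilon$ on $[t_2,t_2+L]$, where $L=bB\delta-r^{-1}\log(U/\varepsilon)$. If $bB$ is so large that $L\ge2\tau_{\max}$, the argument restarts at time $t_2+\tau_{\max}$ and repeats forever.

Every cycle after the first lasts at least $L/2$. Since $u'\ge ru/4$ on $[t_0,t_1]$, the integral of $u$ over a cycle is at most $U(4/r+H+\tau_{\max})$. The functions $u$ and $Y$ have the same long-run averages, so assertion 2 follows. In particular, (1) is not globally stable for these $b$ and $B$. ∎

### 3.2 Without queue feedback

**Theorem 2.** *For all $0<\tau_1\le\tau_2$, the two-delay model (2) is globally stable if $a\le\frac35a_H$.*

**Theorem 3.** *For arbitrary positive delays, suppose that at least half of the flows have round-trip time at most $\tau_m$. Then (2) is globally stable if $r\tau_m\le0.45$.*

By (3), neither constant can be raised above $1$. For Theorem 3, let $\tau_2/\tau_1\to\infty$ to see this.

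We begin with bounds on $\Omega$. Let $h(s)=\exp(1-s-e^{-s})$, which decreases on $[0,\infty)$.

**Lemma 2.** *Let $M$ and $-m$ be the maximum and minimum of $x$ over $\Omega$, and put $\bar u=e^M$. Then $M,m\ge0$, and*

$$
\bar u\le\frac1{\langle h(r\tau)\rangle},\qquad
M\le\tfrac12\langle(r\tau)^2\rangle(1-e^{-m}),\qquad
m\le r\tau_{\max}(e^M-1).
$$

*Proof.* The signs follow from (4). On $\Omega$ we have $x'\le k:=r(1-e^{-m})\le r$. At the maximum, $Y(-s)\ge e^{-ks}Y(0)=e^{-ks}$ for $s\ge0$. Hence

$$
x(-\tau)\ge M-\int_0^\tau r(1-e^{-ks})\,ds .
$$

Insert this in $\langle e^{x(-\tau)}\rangle=1$. Using $k\le r$ gives the first bound. Using $1-e^{-ks}\le ks$ and Jensen's inequality gives the second. At the minimum, some $x(-\tau_i)$ is non-negative, and $x'\ge-r(e^M-1)$. This gives the third. ∎

Next we average over $\Omega$. By the Krylov–Bogolyubov theorem, $\Omega$ carries a shift-invariant probability measure. Write $\mathbb E$ for its expectation, and put $v=u-1$. By Bochner's theorem, there is a finite symmetric measure $S\ge0$ with

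$$
\mathbb E[v(t)v(0)]=\int\cos\omega t\,dS(\omega).
$$

We have $x'=-r\langle v(t-\tau)\rangle$ and $v'=ux'$. Stationarity gives $\mathbb E[vx']=\mathbb E[(u-x)']=0$, that is,

$$
\int\langle\cos\omega\tau\rangle\,dS=0. \tag{9}
$$

Computing $\mathbb E[x'^2]$, $\mathbb E[x'v']$ and $\mathbb E[v'^2]$ gives

$$
\mathbb E[x'^2]=r^2\!\int|\langle e^{-i\omega\tau}\rangle|^2dS,\qquad
\mathbb E[ux'^2]=r\!\int\omega\langle\sin\omega\tau\rangle\,dS,\qquad
\mathbb E[u^2x'^2]=\int\omega^2dS. \tag{10}
$$

Finally, $x(\ell)-x(0)=-r\int_0^\ell\langle v(t-\tau)\rangle dt$ gives

$$
\mathbb E\big[(u(\ell)-u(0))(x(\ell)-x(0))\big]=2r\int\frac{1-\cos\omega\ell}{\omega}\langle\sin\omega\tau\rangle\,dS. \tag{11}
$$

If $\Omega$ contains the equilibrium, and the equilibrium is locally asymptotically stable, then the original solution converges. Both proofs below use this fact.

*Proof of Theorem 3.* Write the delay distribution as the average of two probability distributions, the first supported in $(0,\tau_m]$. Correspondingly,

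$$
\mu(\omega):=\langle e^{-i\omega\tau}\rangle=\tfrac12(\mu_1+\mu_2),\qquad |\mu_j|\le1,\qquad 2\operatorname{Re}(1-\mu_1)\le\omega^2\tau_m^2 .
$$

For $|\zeta|\le1$ we have $|1+\zeta|^2\le2\operatorname{Re}(1+\zeta)$. Hence

$$
|\mu|^2\le\tfrac12\big(|1-\mu_1|^2+|1+\mu_2|^2\big)
\le2\operatorname{Re}(1-\mu_1)+2\operatorname{Re}\mu
\le\omega^2\tau_m^2+2\operatorname{Re}\mu. \tag{12}
$$

A characteristic root $i\omega$ at gain $k$ requires $\omega\ne0$ and $\mu=-i\omega/k$. By (12), this forces $k\tau_m\ge1$. The linearisation is stable for small gains, so it remains stable up to $r$.

By (9), (10) and (12), $\mathbb E[x'^2]\le(r\tau_m\bar u)^2\,\mathbb E[x'^2]$. Lemma 2 and $h(0.45)>0.91$ give $r\tau_m\bar u\le0.9/h(0.45)<1$. Thus $\mathbb E[x'^2]=0$, and $\Omega$ contains the equilibrium. ∎

That argument pays for the full peak rate $\bar u$, and our bound on $\bar u$ exceeds $2$ when the delays are far apart. It therefore stops short of half the Hopf gain, which is the level that must be passed to compare the two designs through (3). The next lemma reduces the dependence on the peak.

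**Lemma 3.** *In the two-delay model (2), suppose that $r\tau_1\le\frac34$ and $r\tau_1\bar u\le\frac32$. Then $\Omega$ contains the equilibrium.*

*Proof.* Put $\theta=\omega\tau_1$, $\varphi=\omega\overline T$ and $\nu=\cos(\varphi-\theta)$. Then $\langle\cos\omega\tau\rangle=\nu\cos\varphi$ and $\langle\sin\omega\tau\rangle=\nu\sin\varphi$.

Since $0\le\mathbb E[u^2x'^2]\le\bar u\,\mathbb E[ux'^2]$, (10) gives

$$
\int\theta^2\,dS\le\frac32\int\theta\,\nu\sin\varphi\,dS. \tag{13}
$$

Now consider the two averages

$$
P_1=\frac{u(\tau_1)+u(2\overline T-\tau_1)}2,\qquad
P_2=\frac{u(-\tau_1)+u(2\overline T+\tau_1)}2 .
$$

They satisfy

$$
(P_1-1)(P_2-1)+\big(\sqrt{P_1}-\sqrt{P_2}\big)^2=\big(\sqrt{P_1P_2}-1\big)^2\ge0. \tag{14}
$$

The expectation of the first term is

$$
\int\cos(\varphi-\theta)\cos(\varphi+\theta)\,dS=\int(\cos^2\varphi-\sin^2\theta)\,dS .
$$

For the second term, note that corresponding times in $P_1$ and $P_2$ are $2\tau_1$ apart. The triangle inequality in $\mathbb R^2$ and stationarity give

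$$
\mathbb E\big(\sqrt{P_1}-\sqrt{P_2}\big)^2\le\mathbb E\big(\sqrt{u(2\tau_1)}-\sqrt{u(0)}\big)^2 .
$$

For $s,t>0$, the Cauchy–Schwarz inequality gives $4(\sqrt s-\sqrt t)^2\le(s-t)\log(s/t)$. We apply this, and then (11) with $\ell=2\tau_1$. As the expression in (11) is non-negative and $r\tau_1\le\frac34$, (14) yields

$$
\int(\sin^2\theta-\cos^2\varphi)\,dS\le\frac34\int\frac{\sin^2\theta}{\theta}\,\nu\sin\varphi\,dS. \tag{15}
$$

Add (13), twice (15) and three times (9). The result is $\int Q\,dS\le0$, where

$$
Q=\theta^2+2\sin^2\theta-2\cos^2\varphi+3\nu\cos\varphi
-\frac32\Big(\theta+\frac{\sin^2\theta}{\theta}\Big)\nu\sin\varphi. \tag{16}
$$

The Appendix shows that $Q>0$ for all $\theta\ne0$ and all $\varphi$. At $\omega=0$ we have $Q=1$. Hence $S=0$, so $u\equiv1$ almost surely. ∎

*Proof of Theorem 2.* Local stability follows from (3). The hypothesis gives

$$
r\tau_1\le\frac35\,\frac{\vartheta}{\sin\vartheta},\qquad
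r\tau_2\le\frac35\,\frac{\pi-\vartheta}{\sin\vartheta}.
$$

On $(0,\pi/2]$, the first bound increases and the second decreases.

*Case 1: $\tau_2\ge2\tau_1$, that is, $\vartheta\le\pi/3$.* Lemma 2 gives $\bar u\le2/(h(r\tau_1)+h(r\tau_2))$. Evaluating at the endpoints of each range gives the following bounds.

| Range of $\vartheta$ | $r\tau_1\le$ | $r\tau_2\le$ | $h(r\tau_1)+h(r\tau_2)\ge$ | $r\tau_1\bar u\le$ |
|---|---|---|---|---|
| $(0,\pi/6]$ | 0.63 | $\infty$ | 0.849 | 1.49 |
| $[\pi/6,\pi/4]$ | 0.67 | 3.15 | 0.94 | 1.43 |
| $[\pi/4,\pi/3]$ | 0.73 | 2 | 1.13 | 1.30 |

Lemma 3 applies in every row, so the solution converges.

*Case 2: $\tau_2\le2\tau_1$.* Here $r(\tau_1+\tau_2)\le3\pi/(5\sin(\pi/3))<2.18$. It follows that $r\tau_2<\frac32$ and $\frac12\langle(r\tau)^2\rangle\le\frac5{36}(2.18)^2<\frac23$. By Lemma 2,

$$
M\le\tfrac23(1-e^{-m}),\qquad m\le\tfrac32(e^M-1).
$$

If one of $M,m$ is positive, both are. For $s>0$ we have $1/(1-e^{-s})\ge1/s+1/2$ and $1/(e^s-1)\ge1/s-1/2$. These would give

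$$
\frac1M\ge\frac3{2m}+\frac34\ge\frac1M+\frac14,
$$

which is impossible. Hence $M=m=0$. ∎

## 4. Impact of Queue Feedback

**Corollary 1.** *Consider the two-delay model.*

1. *If $\rho^*\ge2/3$ and $a$ satisfies the local stability condition (3) with queue feedback, then the same gain gives global stability without queue feedback, for every target $\gamma$.*
2. *Global stability at all utilisations and admissible buffer sizes holds exactly up to $a_0$ with queue feedback, and at least up to $\frac35a_H$ without it. These gains satisfy*

$$
\frac{3a_H/5}{a_0}>\max\Big\{2.5,\ 0.8\Big(1+\frac{\tau_2}{\tau_1}\Big)\Big\}.
$$

*Proof.* For the first assertion, $1/(1+\rho^*)\le3/5$. For the second, $a_0\le1/e$ shows that the ratio is at least $3\pi e/(10\sin\vartheta)$. Now use $\sin\vartheta\le\min\{1,\vartheta\}$. ∎

*Numerical Example.* The table evaluates these thresholds for three pairs of delays used in [3]. The third column is the local limit with queue feedback at $90\%$ utilisation.

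| $(\tau_1,\tau_2)$ | $a_0$ | $a_H/1.9$ | $3a_H/5$ | $a_H$ |
|---|---|---|---|---|
| (10, 15) | 0.361 | 0.869 | 0.991 | 1.652 |
| (10, 20) | 0.350 | 0.955 | 1.088 | 1.814 |
| (10, 70) | 0.305 | 2.160 | 2.463 | 4.105 |

In all three cases, the gain $a=0.4$ is locally stable with queue feedback at every utilisation, and globally stable without it. Yet with queue feedback it produces the repeated overloads of Theorem 1, once the utilisation and the buffer are large enough.

For general populations, the two designs respond to different statistics of the delays. We have $\max\{1,e^{\lambda\tau_{\max}}/N\}\le\langle e^{\lambda\tau}\rangle\le e^{\lambda\tau_{\max}}$, and therefore

$$
\frac1{e\,\tau_{\max}}\le r_0\le\frac{1+\log N}{\tau_{\max}} .
$$

With queue feedback, the threshold is thus set by the longest round-trip time, up to a logarithmic factor. Without it, Theorem 3 needs only the median.

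For instance, give $N-1$ flows the delay $\tau$ and one flow the delay $N\tau$. Then $a_0\le2(1+\log N)/N$. So no fixed gain makes (1) globally stable for all delays, utilisations and buffer sizes, whereas every $a<1/2$ does so for (2) [5].

## 5. Contributions

We have addressed the global stability question raised in [3] for both designs of single-link RCP. With queue feedback, the exact limit on the gain, over all utilisations and buffer sizes, is the real-root threshold $a_0$. It lies well below the Hopf bifurcation. Without queue feedback, the two-delay Hopf gain predicts the global limit within a factor $5/3$, however different the delays are. Within this model, the results support using rate mismatch alone.

We have not proved that the constant $3/5$ can be replaced by $1$. That statement would contain Wright's conjecture as the case $\tau_1=\tau_2$. We have also not determined the threshold of (1) at a given $b$, where $a_0$ is a lower bound that becomes exact as $b\to0$ if the buffer size is unrestricted. Several bottlenecks, and a mean round-trip time that varies with the rates, are outside the scope of these results.

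## Appendix. Positivity of $Q$

We show that (16) is positive for $\theta\ne0$. It is unchanged by $(\theta,\varphi)\mapsto(-\theta,-\varphi)$, so take $\theta>0$. Put

$$
\sigma=\frac{\sin\theta}\theta,\qquad z=1-\cos\theta,\qquad G=1-\frac\sigma2+\frac{3\sigma^2}2\ge\frac{23}{24}.
$$

Expanding $\nu$ gives $Q=Q_1\cos^2\varphi+Q_2\cos\varphi\sin\varphi+Q_3\sin^2\varphi$, where

$$
\begin{aligned}
Q_1&=\theta^2+3\cos\theta-2\cos^2\theta=\theta^2+1+z-2z^2,\\
Q_2&=\theta\big[3\sigma-\tfrac32(1+\sigma^2)\cos\theta\big]=\tfrac32\theta\big[z(1+\sigma^2)-(1-\sigma)^2\big],\\
Q_3&=\theta^2(1-\sigma)G>0 .
\end{aligned}
$$

It suffices to prove $Q_2^2/Q_3<4Q_1$.

### A.1 The range $\theta\ge\pi$

Here $|\sigma|<1/3$, so $|Q_2|\le8\theta/3$ and $Q_3\ge23\theta^2/36$. Hence $Q_2^2/Q_3<12$, while $4Q_1\ge4(\pi^2-5)>19$.

### A.2 Preliminary bounds for $0<\theta\le\pi$

In this range $0\le\sigma<1$ and $\sigma\ge\cos\theta$. Thus $z\ge1-\sigma$, and $Q_2\ge0$.

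The function $\theta-\sin\theta\,(14+\cos\theta)/(9+6\cos\theta)$ vanishes at $0$ and has derivative $6z^3/(9+6\cos\theta)^2\ge0$. This proves the classical bound $\sigma\le(9+6\cos\theta)/(14+\cos\theta)$, which rearranges to

$$
z\le\frac{15(1-\sigma)}{6-\sigma}\le3(1-\sigma). \tag{17}
$$

The series $\arccos^2(1-z)=2z+z^2/3+\cdots$ has positive coefficients. Therefore

$$
Q_1\ge1+3z-\tfrac53z^2. \tag{18}
$$

### A.3 The range $0<\theta\le\pi$ with $z\le2/3$

Since $\cos\theta>0$ and $1+\sigma^2\ge2\sigma$, we have $Q_2\le3z\sin\theta$. Since $G\ge2\sigma^2$, (17) gives $Q_3\ge\frac23z\sin^2\theta$. Thus $Q_2^2/Q_3\le27z/2$. By (18),

$$
4Q_1-\frac{27z}2\ge4-\frac{3z}2-\frac{20z^2}3\ge\frac1{27}>0 .
$$

### A.4 The range $0<\theta\le\pi$ with $z\ge2/3$

We prove that $Q_2^2/Q_3<9<4Q_1$. By (17),

$$
Q_2\le\frac32\,\theta(1-\sigma)\,\frac{9+7\sigma+14\sigma^2}{6-\sigma}.
$$

So the first inequality follows from the positivity of

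$$
4G(6-\sigma)^2-(1-\sigma)(9+7\sigma+14\sigma^2)^2
=63-165\sigma+69\sigma^2+31\sigma^3+6\sigma^4+196\sigma^5 .
$$

This polynomial is convex on $[0,1]$. At $\sigma=1/2$ it has value $65/8$ and slope $-17/2$. It is therefore at least $65/8-17/4>0$ on $[0,1]$.

For the second inequality, first let $2/3\le z\le1$. The right side of (18) is concave, with endpoint values $61/27$ and $7/3$. Both exceed $9/4$.

Finally, let $1\le z\le2$ and put $\xi=z-1$. Then $\theta=\pi/2+\arcsin\xi\ge\pi/2+\xi+\xi^3/6$, so

$$
Q_1=\theta^2-3\xi-2\xi^2\ge\frac{\pi^2}4+(\pi-3)\xi+\frac\pi6\xi^3-\xi^2+\frac{\xi^4}3 .
$$

The arithmetic–geometric mean inequality gives $(\pi-3)\xi+\pi\xi^3/6\ge\xi^2/2$. Hence

$$
Q_1\ge\frac{\pi^2}4-\frac{\xi^2}2+\frac{\xi^4}3\ge\frac{\pi^2}4-\frac3{16}>\frac94 .
$$

This completes the proof. ∎
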